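\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{A sharp lower bound over DC splittings for\\ quasinormed total variation image reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merino, Riera and Villac\'is minimize the isotropic $\TV^q$ energy, $q\in(0,1)$, by replacing $t^q$ with a penalty of finite slope and applying the difference-of-convex algorithm (DCA). We show how little a better penalty or a better splitting can gain in the worst case over forward operators. For every large square grid of $n$ pixels we construct one problem on which the exact DCA, started at the total variation solution, needs $\Omega(n^{1/q-1})$ steps to halve the energy gap or to reach a small fixed level of scaled stationarity. This holds for every nondecreasing concave $C^1$ penalty between $0$ and $t^q$ and every splitting in the image variable with differentiable second component, even if both are tailored to the data. The bound survives a fixed number of continuation stages and, for the splitting of Merino et al., inexact steps. With a suitable smoothing parameter and tolerance, their algorithm reaches the same level of stationarity in $O(n^{1/q-1})$ outer steps on every problem, so the exponent is sharp. Iteratively reweighted $\ell_1$ reaches it in a number of outer steps independent of $n$.
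\end{abstract}

\section{Introduction}
Concave penalties on the image gradient preserve contrast better than total variation, and they lead to nonconvex reconstruction problems. We consider the $\TV^q$ model \cite{HW} on the dynamic range of the image,
\begin{equation}\label{eq:problem}
 \min_{u\in B}\;J(u):=\frac12\|Au-f\|^2+\beta\sum_{i=1}^n\|(\K u)_i\|^q,\qquad B:=[0,1]^n .
\end{equation}
Here $q\in(0,1)$, $\beta>0$, $A$ is a linear forward operator, $f$ is the data, and $(\K u)_i\in\R^2$ is the discrete gradient at pixel $i$.

Merino, Riera and Villac\'is \cite{MRV} solve \eqref{eq:problem} by the DC algorithm (DCA) \cite{PL}. They replace $t^q$ by a concave penalty of finite slope and split the resulting energy so that every subproblem is a total variation problem with the same scalar weight. Iteratively reweighted $\ell_1$ (IRL1) \cite{Ochs}, in contrast, changes the weight of every pixel at every step. The bound on the number of outer steps in \cite[Theorem~13]{MRV} contains neither the slope nor the number of pixels, but it refers to a certificate that depends on the penalty and on the splitting. In their experiments the work grows with the slope. This raises the question of how many steps are needed for a given accuracy in \eqref{eq:problem} itself, and whether another penalty or another splitting would need fewer.

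The splitting with a scalar weight also appears in the work of Yao and Kwok \cite{YK}. For sparse and group-sparse models, such schemes are compared with reweighted ones in \cite{LPLV,PhL}, where IRL1 is obtained as a DCA for a formulation with additional variables. Lower bounds for the DCA are proved by Abbaszadehpeivasti et al.\ \cite{AKZ} and by Gratton and Toint \cite{GT}. Their examples prescribe the splitting together with the objective, so they do not exclude a better splitting. The choice of splitting is studied for polynomials in \cite{AH}, and through the Bregman geometry of the DCA in \cite{FFS,Niu}. Upper bounds for other methods on non-Lipschitz problems are given in \cite{BCY,LMDZ}. We know of no earlier lower bound for the DCA on \eqref{eq:problem}, even for a single splitting.

\subsection{Contributions}
We determine how the worst-case number of DC steps depends on the size of the image, at a small fixed accuracy.
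\begin{itemize}
\item \emph{A lower bound over penalties and splittings.} On one problem with $n$ pixels and a specially constructed operator, the exact DCA needs $\Omega(n^{1/q-1})$ steps from the total variation solution to halve the energy gap or to become approximately stationary (Theorem~\ref{teo:lower}). The penalty may be any admissible $\varphi\le t^q$, and the splitting any one in the variable $u$ with differentiable second component. A fixed number of continuation stages is allowed, and the inexact algorithm of \cite{MRV} is covered.
\item \emph{A matching upper bound and a separation from IRL1.} With suitable parameters, the algorithm of \cite{MRV} reaches a fixed level of scaled stationarity in $O(n^{1/q-1})$ outer steps on every problem, and IRL1 in $O(1)$ outer steps (Theorem~\ref{teo:upper}). To guarantee this level, the relative tolerance on the certificate of \cite{MRV} has to decrease like $n^{1-1/q}$ (Corollary~\ref{cor:tol}).
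\item \emph{The cost of rotating a gradient.} The lower bound comes from an inequality for runs along which a gradient turns through more than half a circle (Proposition~\ref{prop:rotation}). For the splitting of \cite{MRV} any rotation is slow, and this affects denoising for almost all data when $\beta$ is small (Theorem~\ref{teo:denoising}).
\end{itemize}

Section~\ref{sec:runs} defines the methods and Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:rotation} proves the rotation inequality, Section~\ref{sec:construction} builds the problem, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:conclusions} discusses their scope. Three longer proofs are in the appendices.

\subsection{Notation and preliminaries}
Images have $N\times N$ pixels, with $N\ge2$ and $n=N^2$, and $\|\cdot\|$ is the Euclidean norm. The operator $\K$ takes horizontal and vertical forward differences, and a difference that would leave the image is zero. Thus the gradient at the \emph{last pixel}, in the bottom right corner, vanishes identically. We put
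\[
 \phi_i(u):=\|(\K u)_i\|,\qquad F(u):=\tfrac12\|Au-f\|^2,\qquad J^*:=\min_BJ .
\]
For injective $A$, the \emph{total variation solution} is the minimizer of $F+\beta\sum_i\phi_i$ over $B$. One-sided directional derivatives are written $J'(u;d)$.

\section{Surrogates, splittings and DC runs}\label{sec:runs}
We use the class of penalties of \cite{MRV}.

\begin{assumption}
A penalty $\varphi:[0,\infty)\to\R$ is \emph{admissible} if it is continuous, nondecreasing and concave, is $C^1$ on $(0,\infty)$, and satisfies $\varphi(0)=0$ and $\delta_\varphi:=\varphi'(0^+)<\infty$. It is a \emph{surrogate} if, in addition, $\varphi(t)\le t^q$ for all $t\ge0$.
\end{assumption}

We write $J_\varphi:=F+\beta\sum_i\varphi(\phi_i)$, $\lambda:=\beta\delta_\varphi$ and $\varphi'(0):=\delta_\varphi$. Concavity gives
\begin{equation}\label{eq:concave}
 t\varphi'(t)\le\varphi(t)\le\delta_\varphi t,\qquad |\varphi(t)-\varphi(t')|\le\varphi(|t-t'|).
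\end{equation}

\begin{example}
The Huber-type penalty of \cite{MRV} is
\[
 \varphi_\gamma(t):=q^q\gamma^{1-q}t\quad(t\le1/\gamma),\qquad
 \varphi_\gamma(t):=\Bigl(t-\frac{1-q}{\gamma}\Bigr)^q\quad(t>1/\gamma),
\]
where $\gamma>0$. It is admissible, increases with $\gamma$, and satisfies $0\le t^q-\varphi_\gamma(t)\le\gamma^{-q}$ \cite[Lemmas~2 and~8]{MRV}. We write $J_\gamma$ for its energy. The shifted powers $(t+t_0)^q-t_0^q$ with $t_0>0$ are surrogates as well.
\end{example}

A \emph{regular splitting} is a decomposition $J_\varphi=G-H$ in which $G$ and $H$ are convex on $B$ and $H$ is differentiable on a neighborhood of $B$. It need not act pixel by pixel, and it may depend on $A$, $f$ and the starting point. At an iterate $u_k$ we put $v_k:=\nabla H(u_k)$ and
\[
 D_k(u):=H(u)-H(u_k)-\scalar{v_k}{u-u_k},\qquad \Phi_k:=J_\varphi+D_k .
\]
On $B$ we have $D_k\ge0$, and the model $\Phi_k$ is convex, since it equals $G-\scalar{v_k}{\cdot}$ up to a constant. The \emph{TV splitting} is given by
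\[
 G=F+\lambda\sum_i\phi_i,\qquad H=\beta\sum_ij_\varphi(\phi_i),\qquad j_\varphi(t):=\delta_\varphi t-\varphi(t).
\]
It is regular \cite[Proposition~3 and Lemma~5]{MRV}.

\begin{defi}
A sequence $u_0,\dots,u_K\in B$ is a \emph{DC run} for an admissible $\varphi$ if one of the following holds.
\begin{enumerate}[label=(R\arabic*),leftmargin=.6in]
\item For some regular splitting, the same for all $k$, each $u_{k+1}$ minimizes $\Phi_k$ over $B$.\label{R1}
\item For the TV splitting, $\Phi_k(u_{k+1})\le\Phi_k(u_k)$ for each $k$.\label{R2}
\end{enumerate}
An \emph{$s$-stage run} consists of at most $s$ DC runs, each starting where the previous one ends, for surrogates $\varphi^{(1)}\le\varphi^{(2)}\le\cdots$. Each stage has its own splitting.
\end{defi}

Since $\Phi_k$ is convex and majorizes $J_\varphi$, every DC run satisfies
\begin{equation}\label{eq:segment}
 J_\varphi(u)\le\Phi_k(u)\le J_\varphi(u_k)\qquad\text{for all $u$ on the segment }[u_k,u_{k+1}].
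\end{equation}

We need two facts about the algorithm of \cite{MRV}, which applies the TV splitting to $\varphi_\gamma$ and has a parameter $\rho\in(0,1)$; see \cite[Lemma~11 and Theorem~13]{MRV}. First, its steps satisfy
\begin{equation}\label{eq:fraction}
 \Phi_k(u_k)-\Phi_k(u_{k+1})\ge(1-\rho)\theta_k,\qquad \theta_k:=\Phi_k(u_k)-\min_B\Phi_k .
\end{equation}
Hence its runs are of type \ref{R2}, and continuation through $s$ increasing values of $\gamma$ is an $s$-stage run. Second, with a tolerance $\mathrm{tol}>0$ it stops after fewer than $J_\gamma(u_0)/((1-\rho)\,\mathrm{tol})$ steps, at a point with $\theta_k\le\mathrm{tol}$.

IRL1 uses, in place of $\Phi_k$, the convex majorant
\[
 \Psi_k(u):=F(u)+\beta\sum_i\Bigl[\varphi(\phi_i(u_k))+\varphi'(\phi_i(u_k))\bigl(\phi_i(u)-\phi_i(u_k)\bigr)\Bigr].
\]

\section{Upper bounds on the number of steps}\label{sec:upper}
To compare methods we need a measure of stationarity that involves neither a surrogate nor a splitting. We adapt the scaled stationarity used for $\ell_q$ problems, for which a bound of order $\varepsilon^{-2}$ is known for an interior point method \cite{BCY}. For $u\in B$ let
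\begin{gather*}
 \mathcal D(u):=\bigl\{d:\ u+d\in B,\ \ \|Ad\|^2\le J(u),\ \ \phi_i(d)\le\phi_i(u)\text{ for all }i\bigr\},\\
 \sigma(u):=\max_{d\in\mathcal D(u)}\bigl(-J'(u;d)\bigr).
\end{gather*}
For $d\in\mathcal D(u)$ the derivative is
\[
 J'(u;d)=\scalar{Au-f}{Ad}+\beta q\sum_{i:\,\phi_i(u)>0}\phi_i(u)^{q-2}\scalar{(\K u)_i}{(\K d)_i}.
\]
A direction that creates a gradient at a flat pixel has derivative $+\infty$. Therefore $\sigma(u)=0$ exactly when $J'(u;y-u)\ge0$ for all $y\in B$.

\begin{teo}\label{teo:upper}
Let $A$, $f$ and $\beta$ be arbitrary, let $u_0\in B$ with $J_0:=J(u_0)>0$, and let $\varepsilon\in(0,1]$ and $\rho\in[0,1)$. Put $\gamma_\varepsilon:=(2\beta n/(\varepsilon J_0))^{1/q}$. Consider either
\begin{enumerate}[label=(\roman*)]
\item the TV splitting of $J_\gamma$ with $\gamma=\gamma_\varepsilon$ and steps satisfying \eqref{eq:fraction}, and put $\Gamma:=(4n/\varepsilon)^{1/q-1}$; or
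\item IRL1 for $J_\gamma$ with any $\gamma\ge\gamma_\varepsilon$ and steps satisfying \eqref{eq:fraction} with $\Psi_k$ in place of $\Phi_k$, and put $\Gamma:=1$.
\end{enumerate}
Then $J(u_k)\le(1+\varepsilon)J_0$ for all $k$, and
\begin{equation}\label{eq:theta}
 \sigma(u_k)>\varepsilon J_0\quad\Longrightarrow\quad\theta_k>\frac{\varepsilon^2J_0}{32\,\Gamma}.
\end{equation}
At most $32\,\Gamma/((1-\rho)\varepsilon^2)$ steps start from a point with $\sigma(u_k)>\varepsilon J_0$.
\end{teo}

\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\section{The cost of rotating a gradient}\label{sec:rotation}
The factor $\Gamma$ in Theorem~\ref{teo:upper}(i) comes from the curvature of $\lambda\|\cdot\|$ across the direction of a gradient. One might hope to remove it by a splitting with little curvature away from the origin. The next proposition rules this out when the gradient goes around the origin. Every convex model inherits the kink of slope $\lambda$, and convexity transmits its effect to iterates that stay far from it.

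\begin{prop}\label{prop:rotation}
Let $u_0,\dots,u_K$ be a DC run for an admissible $\varphi$. Fix a pixel $i$ and put $E_0:=J_\varphi(u_0)$ and $r:=\min_k\phi_i(u_k)$. Assume that $r>0$.
\begin{enumerate}[label=(\roman*)]
\item If the run is of type \ref{R2}, the directions $\nu_k:=(\K u_k)_i/\phi_i(u_k)$ satisfy
\begin{equation}\label{eq:turn}
 (\lambda r-E_0)\,\|\nu_k-\nu_0\|^2\le2kE_0 .
\end{equation}
\item Let the run be of either type. Suppose that, for some $\Lambda\ge1$, we have $\phi_{i'}(u_j)\le\Lambda\phi_{i'}(u_k)$ for all pixels $i'$ and all $j,k$. If the origin lies in the convex hull of $(\K u_0)_i,\dots,(\K u_K)_i$, then
\begin{equation}\label{eq:wind}
 \lambda r\le(1+\Lambda K)E_0 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
\emph{(i)} Condition \ref{R2} says that $D_k(u_{k+1})\le J_\varphi(u_k)-J_\varphi(u_{k+1})$, so $\sum_kD_k(u_{k+1})\le E_0$. The function $D_k$ is a sum of nonnegative terms, one for each pixel. With $t=\phi_i(u_k)$ and $t'=\phi_i(u_{k+1})$, the term of pixel $i$ is
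\[
 \beta\bigl[j_\varphi(t')-j_\varphi(t)-j_\varphi'(t)(t'-t)\bigr]+\tfrac12\beta j_\varphi'(t)\,t'\,\|\nu_{k+1}-\nu_k\|^2 .
\]
The bracket is nonnegative. Since $j'_\varphi$ is nonnegative and nondecreasing, \eqref{eq:concave} gives
\[
 \beta j_\varphi'(t)t'\ge\beta j_\varphi'(r)r\ge\lambda r-\beta\varphi(r)\ge\lambda r-E_0 .
\]
Thus $(\lambda r-E_0)\sum_k\|\nu_{k+1}-\nu_k\|^2\le2E_0$. If $\lambda r>E_0$, the Cauchy--Schwarz inequality gives \eqref{eq:turn}, and otherwise \eqref{eq:turn} is trivial.

\emph{(ii)} For type \ref{R2}, the hypothesis on the convex hull gives an index $k$ with $\scalar{\nu_k}{\nu_0}\le0$. Then $\|\nu_k-\nu_0\|^2\ge2$, and \eqref{eq:turn} implies \eqref{eq:wind}.

For type \ref{R1} we regard the DCA as a Bregman proximal point method, as in \cite{FFS}, and use the three-point identity of \cite{CT},
\[
 D_k(u)=D_k(u_{k+1})+D_{k+1}(u)+\scalar{v_{k+1}-v_k}{u-u_{k+1}} .
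\]
Optimality of $u_{k+1}$ gives $J_\varphi'(u_{k+1};u-u_{k+1})+\scalar{v_{k+1}-v_k}{u-u_{k+1}}\ge0$ for $u\in B$. Hence
\begin{equation}\label{eq:three}
 D_{k+1}(u)\le D_k(u)+J_\varphi'(u_{k+1};u-u_{k+1}).
\end{equation}
If $u$ and $w$ are iterates, the convexity of $F$ and of each $\phi_{i'}$, together with \eqref{eq:concave}, gives
\begin{align*}
 J_\varphi'(w;u-w)&\le F(u)-F(w)+\beta\sum_{i'}\varphi'(\phi_{i'}(w))\bigl(\phi_{i'}(u)-\phi_{i'}(w)\bigr)\\
 &\le F(u)+(\Lambda-1)\beta\sum_{i'}\varphi(\phi_{i'}(w))\le\Lambda E_0 .
\end{align*}
We apply \eqref{eq:three} with $u=u_j$ for $k=j,\dots,K-1$. Since $D_j(u_j)=0$, we obtain
\begin{equation}\label{eq:model}
 \Phi_K(u_j)\le(1+\Lambda K)E_0,\qquad j=0,\dots,K .
\end{equation}

Choose a convex combination $\bar u=\sum_j\alpha_ju_j$ with $(\K\bar u)_i=0$. The only terms of $\Phi_K$ that can fail to be differentiable at $\bar u$ belong to flat pixels $i'$, and their directional derivatives are $\lambda\phi_{i'}(d)\ge0$. So there is a linear form $\ell$ with $\Phi_K'(\bar u;d)\ge\ell(d)+\lambda\phi_i(d)$. By convexity,
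\[
 \Phi_K(u_j)\ge\Phi_K(\bar u)+\ell(u_j-\bar u)+\lambda\phi_i(u_j).
\]
Averaging with the weights $\alpha_j$ removes $\ell$. As $\Phi_K(\bar u)\ge0$, we get $\sum_j\alpha_j\Phi_K(u_j)\ge\lambda r$, and \eqref{eq:model} gives \eqref{eq:wind}.
\end{proof}

\begin{rem}\label{rem:nonsmooth}
If $G$ and $H$ are finite and convex on $\R^n$ but $H$ is not differentiable, the exact DCA has a choice of $v_k\in\partial H(u_k)$, and (ii) holds for at least one sequence of choices. Indeed, $\scalar{v_k}{d}\le H'(u_{k+1};d)+J_\varphi'(u_{k+1};d)$ for all feasible directions $d$, and both terms are sublinear in $d$. The sum rule gives $v_{k+1}\in\partial H(u_{k+1})$ with $\scalar{v_k-v_{k+1}}{d}\le J_\varphi'(u_{k+1};d)$ for these $d$, which is what \eqref{eq:three} requires. In the last step of the proof, $H'(\bar u;\cdot)$ is bounded below by a linear form.
\end{rem}

\section{Construction of the reconstruction problem}\label{sec:construction}
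To apply Proposition~\ref{prop:rotation} we need a problem that forces both a rotation and a large slope, whatever the surrogate. The fidelity term will keep the image close to a plane. On that plane, a faint texture will shape the energy into a winding valley, which a surrogate reproduces only if its slope is at least of order $n^{1/q-1}$. A few gradients of fixed size will turn as the image follows the valley. Throughout this section $\beta=1$.

\subsection{Cells and patterns}
A \emph{cell} with parameters $h>0$ and $x\in\R^2$ is the block
\[
 \begin{pmatrix}0&0&0&0\\0&h&h+x_1&0\\0&h+x_2&0&0\\0&0&0&0\end{pmatrix}.
\]
The three pixels whose values involve $h$ are called \emph{active}. When cells occupy disjoint blocks of an otherwise zero image, exactly seven gradients in each cell involve an active pixel. The one in position $(2,2)$ equals $x$, and the seven magnitudes are
\begin{equation}\label{eq:seven}
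 \|x\|,\quad h,\quad h,\quad|h+x_1|,\quad|h+x_2|,\quad\sqrt2\,|h+x_1|,\quad\sqrt2\,|h+x_2| .
\end{equation}

Let $\Omega\subset\R^2$ be a compact square. A \emph{pattern} is a finite nonempty list of cells, each with a constant $h$ and an affine $x=x(p)$, such that $x\ne0$, $h+x_1>0$ and $h+x_2>0$ for all $p\in\Omega$. Its energy is $R(p):=\sum_\alpha t_\alpha(p)^q$, where $t_\alpha$ runs over the magnitudes \eqref{eq:seven} of its cells.

Patterns can produce any landscape. The proof adapts the differentiation argument for ridge functions of Leshno et al.\ \cite{LLPS} to nonnegative coefficients, which is possible because $q<1$.

\begin{lem}\label{lem:universal}
For every $Z\in C^1(\R^2)$ and $\eta>0$ there are a pattern and a constant $C_0$ such that $|R-C_0-Z|\le\eta$ and $\|\nabla R-\nabla Z\|\le\eta$ on $\Omega$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the closure in $C^1(\Omega)$ of the functions $R+C$, where $R$ is the energy of a pattern and $C\in\R$. Joining two patterns adds their energies, and multiplying all parameters by $\kappa>0$ multiplies the energy by $\kappa^q$. So $\mathcal C$ is a closed convex cone that contains the constants.

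Put $\psi(t):=(1+t^2)^{q/2}$. For an affine function $\ell$, take the cell with $x=(\ell,1)$ and let $h\to\infty$. Since $q<1$, we have $(h+\ell)^q-h^q\to0$ in $C^1(\Omega)$. By \eqref{eq:seven}, $\psi\circ\ell\in\mathcal C$.

Let $k\ge1$ and suppose that $\mathcal C$ contains all polynomials of degree less than $k$. For a linear form $\ell$, $t\in\R$ and $\tau>0$, the function
\[
 \tau^{-k}\Bigl[\psi(t+\tau\ell)-\sum_{j<k}\frac{\psi^{(j)}(t)}{j!}(\tau\ell)^j\Bigr]
\]
belongs to $\mathcal C$. As $\tau\downarrow0$ it tends to $\psi^{(k)}(t)\ell^k/k!$ in $C^1(\Omega)$. Moreover, $\psi^{(k)}$ takes both signs. This is clear for $k=1$. For $k\ge2$, the function $\psi^{(k-1)}$ is not identically zero and tends to zero at $\pm\infty$, so it is not monotone. Hence $\pm\ell^k\in\mathcal C$, and these powers span the homogeneous polynomials of degree $k$. By induction $\mathcal C$ contains all polynomials, and therefore $Z$.
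\end{proof}

\subsection{Averaging over amplitudes}
A surrogate chosen for the data could distort the energy of one pattern in many ways. If the pattern is repeated over a wide range of amplitudes, every surrogate acts on it almost like a multiple of $t^q$. For integers $T\ge3$ and $m\ge1$ put
\[
 \kappa_j:=(j\log T)^{-1/q}\quad(m<j\le Tm),\qquad
 a_\varphi:=\int_m^{Tm}\varphi\bigl((y\log T)^{-1/q}\bigr)\,dy .
\]
The number $a_\varphi$ is monotone in $\varphi$. It equals $1$ for $\varphi=t^q$, and so it lies in $[0,1]$ for every surrogate.

\begin{lem}\label{lem:average}
If $\varphi$ is a surrogate or the power $t^q$, then
\begin{equation}\label{eq:average}
 \Bigl|\sum_{j=m+1}^{Tm}\varphi(\kappa_jt)-a_\varphi t^q\Bigr|\le\frac{t^q(1+|\log t|)}{\log T},\qquad t>0 .
\end{equation}
A surrogate with $a_\varphi\ge1/2$ has slope $\delta_\varphi\ge\frac12m^{1/q-1}$.
\end{lem}

\begin{proof}
The function $\zeta(y):=\varphi((y\log T)^{-1/q})$ is nonincreasing, and $0\le\zeta(y)\le1/(y\log T)$. The sum equals $\sum_j\zeta(jt^{-q})$. It differs by at most $\zeta(mt^{-q})\le t^q/\log T$ from
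\[
 \int_m^{Tm}\zeta(yt^{-q})\,dy=t^q\Bigl(a_\varphi+\int_{Tm}^{Tmt^{-q}}\zeta-\int_m^{mt^{-q}}\zeta\Bigr).
\]
The last two integrals have the same sign, and each has absolute value at most $|\log t|/\log T$. This proves \eqref{eq:average}. If $a_\varphi\ge1/2$, some $y\in[m,Tm]$ has $\zeta(y)\ge1/(2y\log T)$. By \eqref{eq:concave}, $\delta_\varphi\ge\zeta(y)(y\log T)^{1/q}\ge\frac12m^{1/q-1}$.
\end{proof}

\subsection{The operator and the data}
Fix $q$ and an integer $s\ge1$. All choices in the next two paragraphs depend only on $q$ and $s$.

\paragraph{The valley.} Put $L:=8(s+1)$ and
\[
 W(p):=2(p_2-2\cos\pi p_1)^2+(1-p_1/L)^2,\qquad V:=\{p\in\R^2:W(p)\le2\}.
\]
At $p^0:=(0,2)$ we have $W=1$. The only critical point is $p^*:=(L,2)$, where $W=0$. The set $V$ is compact, and
\begin{equation}\label{eq:strip}
 |p_2-2\cos\pi p_1|\le1\qquad\text{on }V .
\end{equation}
In particular, $V$ avoids the points $z_l:=(2l+1,0)$, $l=1,\dots,s$. Define the positive numbers
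\begin{gather*}
 r_0:=\min\bigl\{\tfrac15,\ \tfrac12\min_l\operatorname{dist}(z_l,V)\bigr\},\qquad
 g:=\min\{\|\nabla W(p)\|:10^{-3}\le W(p)\le2\},\\
 \eta:=10^{-4}\min\{g,1/s\}.
\end{gather*}
Choose $b$ with $\|p-z_l\|_\infty<b$ for all $p\in V$ and all $l$, and let $\Omega:=\{p:\|p-z_1\|_\infty\le b+1\}$. Choose $\mu\ge1$ so large that $Q(p):=\mu\|p-p^0\|^2$ satisfies
\begin{equation}\label{eq:Q}
 |W-1|\le Q+\eta\qquad\text{on }\Omega .
\end{equation}

\paragraph{The texture and the markers.} Apply Lemma~\ref{lem:universal} with $Z=W-Q$ to obtain a pattern, its energy $R$ and a constant $C_0$. Since $R(p^*)\ge0$, we have
\begin{equation}\label{eq:C0}
 C_0+\eta\ge Q(p^*)\ge L^2 .
\end{equation}
Put $\bar J:=C_0+2$, and choose $T\ge3$ with
\begin{equation}\label{eq:T}
 \|\nabla R\|+\sum_\alpha t_\alpha^q(1+|\log t_\alpha|)\le\eta\log T\qquad\text{on }\Omega .
\end{equation}
The \emph{markers} are the $2s$ cells with $h=\kappa b$ and $x=\pm\kappa(p-z_l)$, $l=1,\dots,s$. Their active values and their magnitudes \eqref{eq:seven} are positive on $V$. Let $R_{\rm M}(p)$ be the sum of the $q$-th powers of these magnitudes. We take $\kappa>0$ so small that $R_{\rm M}\le\eta$ on $\Omega$ and $\|\nabla R_{\rm M}\|\le\eta$ on $V$. We also require that, on $\Omega$, the markers have values at most $1/2$ and a combined total variation of at most $\eta/3$.

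\paragraph{The image.} Given a large $N$, let $m$ be the largest integer such that the markers and $(T-1)m$ copies of the pattern have at most $\lfloor N/4\rfloor^2$ cells in total. Then $m\ge c_1n$, where $c_1>0$ depends only on $q$ and $s$. Multiply the copies by the amplitudes $\kappa_{m+1},\dots,\kappa_{Tm}$ and place all cells in disjoint blocks of a zero image. This defines an injective affine map $U:\R^2\to\R^n$. Let $i_l$ be the marker pixel at which $(\K U(p))_{i_l}=\kappa(p-z_l)$.

For a small $\varsigma>0$, let $U_\varsigma(p)$ be $U(p)$ with the inactive pixels replaced by a checkerboard of values $0$ and $\varsigma$. Every image has a unique decomposition
\[
 u=U_\varsigma(p(u))+e(u),
\]
with $e(u)$ orthogonal to the direction of the plane $U_\varsigma(\R^2)$. The maps $p(\cdot)$ and $e(\cdot)$ are affine. We define
\begin{equation}\label{eq:F}
 F(u):=Q(p(u))+P(u),\qquad P(u):=\varsigma^{-4}\|e(u)\|^2 .
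\end{equation}
This is a strongly convex quadratic function with minimum $0$ at $u^\dagger:=U_\varsigma(p^0)$. Hence $F(u)=\frac12\|Au-f\|^2$ for an invertible $A\in\R^{n\times n}$ and $f=Au^\dagger$.

The next proposition contains everything we need about this problem. It uses the notation
\begin{gather*}
 S:=\{u\in B:F(u)\le\bar J\},\qquad S_V:=\{u\in S:p(u)\in V\},\\
 X_a(u):=P(u)+(1-a)\,Q(p(u))+a\,\bigl(W(p(u))-1\bigr),\qquad a\in[0,1].
\end{gather*}

\begin{prop}\label{prop:instance}
There are $\Lambda\ge1$, $r_1>0$ and $N_0$, depending only on $q$ and $s$, such that the following hold for every $N\ge N_0$ once $\varsigma$ is small enough in terms of $q$, $s$ and $N$.
\begin{enumerate}[label=(\roman*)]
\item If $u\in S$, then $p(u)\in\Omega$ and, for every surrogate $\varphi$,
\begin{align}
 \bigl|J_\varphi(u)-a_\varphi(C_0+1)-X_{a_\varphi}(u)\bigr|&\le4\eta,\label{eq:Jphi}\\
 \bigl|J(u)-C_0-P(u)-W(p(u))\bigr|&\le4\eta .\label{eq:J}
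\end{align}
\item If $u,u'\in S_V$, then $\phi_i(u')\le\Lambda\phi_i(u)$ for all $i$. Moreover, for all $l$,
\[
 \|(\K u)_{i_l}-\kappa(p(u)-z_l)\|\le\kappa r_0,\qquad\phi_{i_l}(u)\ge\kappa r_0 .
\]
\item If $u\in S_V$, then $\sigma(u)\ge r_1\bigl(\|\nabla W(p(u))\|-4\eta\bigr)$ and $\sigma(u)\ge P(u)-\eta$.
\item The total variation solution $u_0$ satisfies $F(u_0)\le\eta$ and $|J(u_0)-C_0-1|\le6\eta$. Moreover, $|J^*-C_0|\le4\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{The lower bound}\label{sec:lower}
We now combine the construction with the rotation inequality. The problem is fixed first, and the surrogates and splittings are chosen afterwards.

\begin{teo}\label{teo:lower}
For every $q\in(0,1)$ and every integer $s\ge1$ there are $c,\varepsilon\in(0,1)$ with the following property. For all sufficiently large $N$ there is a problem \eqref{eq:problem} with $n=N^2$ pixels and invertible $A$ such that, with $u_0$ its total variation solution and $J_0:=J(u_0)$:
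\begin{enumerate}[label=(\roman*)]
\item $J_0-J^*\ge\varepsilon J_0$.
\item Every $s$-stage run from $u_0$ satisfies
\[
 J(u_k)-J^*\ge\tfrac12(J_0-J^*)\quad\text{and}\quad\sigma(u_k)>\varepsilon J_0\qquad\text{for all }k\le c\,n^{1/q-1}.
\]
\item Every $u\in B$ with $J(u)\le(1+\varepsilon)J_0$ and $\sigma(u)\le\varepsilon J_0$ satisfies $J(u)-J^*\le\frac1{100}(J_0-J^*)$.
\end{enumerate}
\end{teo}

\begin{proof}
Take the problem of Proposition~\ref{prop:instance}, and define $\varepsilon$ by $\varepsilon\bar J=\min\{10^{-3},r_1g/3\}$. Part (iv) of that proposition gives
\begin{equation}\label{eq:gap}
 J_0\le\bar J,\qquad|J_0-J^*-1|\le10\eta ,
\end{equation}
which proves (i). For (ii), join consecutive iterates by segments to obtain a continuous path $u(\tau)$ with $u(k)=u_k$. Let $a_1\le a_2\le\cdots$ be the numbers $a_\varphi$ of the stages.

\emph{The path stays in the valley.} We claim that, throughout stage $j$,
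\begin{equation}\label{eq:invariant}
 J_{\varphi^{(j)}}(u(\tau))\le\bar J,\qquad u(\tau)\in S,\qquad X_{a_j}(u(\tau))\le10j\eta .
\end{equation}
The first point of the stage lies in $S$ and has $X_{a_j}\le(10j-8)\eta$. For $j=1$ this holds because \eqref{eq:Q} gives $X_{a_1}(u_0)\le F(u_0)+\eta\le2\eta$. For $j>1$ it follows from \eqref{eq:invariant} for the previous stage, since by \eqref{eq:Q}
\[
 X_{a_j}-X_{a_{j-1}}=(a_j-a_{j-1})(W-1-Q)\le\eta .
\]
By \eqref{eq:Jphi}, the energy $J_{\varphi^{(j)}}$ is at most $\bar J$ at this first point. By \eqref{eq:segment}, it does not exceed its initial value during the stage. Hence the path stays in $S$, and \eqref{eq:Jphi} shows that $X_{a_j}$ exceeds its initial value by at most $8\eta$. This proves \eqref{eq:invariant}.

By \eqref{eq:Q} we have $W(p(u))-1\le X_a(u)+\eta$ on $S$. Since $10s\eta\le10^{-3}$, the whole path lies in $S_V$.

\emph{Progress forces a large slope.} Suppose that $p_1(u(\tau))\ge2$ at some time of stage $j$. Then $Q\ge4$ and $W\ge0$ there, so $4(1-a_j)-a_j\le X_{a_j}\le1$. Thus $a_j\ge1/2$, and by Lemma~\ref{lem:average} this stage has
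\begin{equation}\label{eq:slope}
 \lambda\ge\tfrac12m^{1/q-1}.
\end{equation}

\emph{Progress forces a rotation.} Suppose that $p_1(u_k)\ge2s+2$. We have $p_1(u_0)<1$, because $Q(p(u_0))\le\eta$. For $j=2,\dots,2s+2$, let $\tau_j$ be the first time at which $p_1(u(\tau))=j$. These times increase with $j$ and are at most $k$. The $s$ intervals $(\tau_{2l},\tau_{2l+2})$ are disjoint, and the stage changes at most $s-1$ times. So for some $l$ the interval $[\tau_{2l},\tau_{2l+2}]$ lies within one stage, and this stage satisfies \eqref{eq:slope}.

By \eqref{eq:strip}, the values of $p(u(\tau))-z_l$ at the times $\tau_{2l}$, $\tau_{2l+1}$, $\tau_{2l+2}$ are
\[
 (-1,y_1),\qquad(0,-y_2),\qquad(1,y_3),\qquad\text{with }y_1,y_2,y_3\in[1,3].
\]
This triangle contains the origin, and the line through each side is at distance at least $1/\sqrt{17}>r_0$ from it. Moving each vertex by at most $r_0$ therefore keeps the origin inside. By Proposition~\ref{prop:instance}(ii), the origin lies in the convex hull of the three gradients $(\K u(\tau))_{i_l}$. These are convex combinations of the gradients of iterates of the stage with index at most $k$. Proposition~\ref{prop:rotation}(ii), applied to those iterates, gives
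\[
 \tfrac12\kappa r_0\,m^{1/q-1}\le(1+\Lambda k)\bar J .
\]
Since $m\ge c_1n$, it follows for large $N$ that $k>c\,n^{1/q-1}$, with $c\in(0,1)$ depending only on $q$ and $s$.

\emph{Proof of (ii).} For $k\le c\,n^{1/q-1}$ we therefore have $p_1(u_k)<2s+2=L/4$, and so $W(p(u_k))\ge9/16$. By \eqref{eq:J}, \eqref{eq:gap} and Proposition~\ref{prop:instance}(iii) and (iv),
\[
 J(u_k)-J^*\ge\tfrac9{16}-8\eta\ge\tfrac12(J_0-J^*),\qquad\sigma(u_k)\ge r_1(g-4\eta)>\varepsilon J_0 .
\]

\emph{Proof of (iii).} Such a $u$ has $J(u)\le C_0+1+6\eta+10^{-3}$. Hence $u\in S$, and $u\in S_V$ by \eqref{eq:J}. Proposition~\ref{prop:instance}(iii) gives $P(u)\le10^{-3}+\eta$ and $\|\nabla W(p(u))\|\le g/3+4\eta<g$. The second inequality implies $W(p(u))<10^{-3}$. Therefore $J(u)-J^*\le2\cdot10^{-3}+9\eta\le\frac1{100}(J_0-J^*)$.
\end{proof}

Theorems~\ref{teo:upper} and~\ref{teo:lower} match. On this problem, every $s$-stage run needs more than $c\,n^{1/q-1}$ steps to remove more than half of the energy gap. The TV splitting with $\gamma=\gamma_\varepsilon$ and steps satisfying \eqref{eq:fraction} removes $99\%$ of it in $O(n^{1/q-1})$ steps. IRL1 does so in at most $32/((1-\rho)\varepsilon^2)$ steps, for every $\gamma\ge\gamma_\varepsilon$. The ratio is of order $n$ for $q=1/2$ and of order $n^3$ for $q=1/4$.

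\subsection{The tolerance of the certificate}
The same two theorems determine how the stopping tolerance must scale with the image.

\begin{cor}\label{cor:tol}
Let $c$ and $\varepsilon$ be given by Theorem~\ref{teo:lower} for $s=1$. On the problem of that theorem, for every $\gamma$ and every
\[
 \mathrm{tol}\ge\frac{n^{1-1/q}}{c(1-\rho)}\,J_\gamma(u_0),
\]
the algorithm of \cite{MRV}, started at $u_0$, returns a point that has $\sigma>\varepsilon J_0$ and retains at least half of the energy gap. On every problem with $J_0>0$, the choices $\gamma=\gamma_\varepsilon$ and $0<\mathrm{tol}\le\frac1{32}\varepsilon^2(4n/\varepsilon)^{1-1/q}J_0$ return a point with $\sigma\le\varepsilon J_0$.
\end{cor}

\begin{proof}
In the first case the algorithm stops after fewer than $c\,n^{1/q-1}$ steps, and Theorem~\ref{teo:lower}(ii) applies. In the second case it stops with $\theta_k\le\mathrm{tol}$, and \eqref{eq:theta} applies.
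\end{proof}

\subsection{Denoising}
The special operator was needed to treat all surrogates and splittings at once. For the TV splitting, inequality \eqref{eq:turn} already limits denoising with generic data and weak regularization.

\begin{teo}\label{teo:denoising}
Let $A=I$, $N\ge2$ and $q\in(0,1)$. For almost every $f\in B$ and all $\beta>0$ that are small enough in terms of $f$ and $q$, there are $c,\gamma_0>0$ with the following property. If $\gamma\ge\gamma_0$, every run of type \ref{R2} for $\varphi_\gamma$ that starts at the total variation solution satisfies $J(u_k)-J^*\ge c$ for all $k\le c\,\gamma^{1-q}$.
\end{teo}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions and limitations}\label{sec:conclusions}
For general forward operators and a small fixed accuracy, the worst-case number of steps of a DC run for \eqref{eq:problem} is of order $n^{1/q-1}$. The penalty and the splitting of \cite{MRV} attain this order. No other surrogate, regular splitting or continuation with a fixed number of stages improves it. IRL1 removes the dependence on $n$. Since IRL1 is a DCA in the variables $(u,t)$ with the constraints $\phi_i(u)\le t_i$ \cite{LPLV,PhL}, adding variables achieves here what no regular splitting in the image variable can.

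The results have several limitations. The operator in Theorem~\ref{teo:lower} is artificial and badly conditioned, and the constants are not explicit, so the theorem does not predict running times at practical image sizes. Theorem~\ref{teo:denoising} concerns solutions without flat regions. We count outer steps, and Theorem~\ref{teo:upper} does not bound the work inside a subproblem. For splittings other than the TV splitting we assume exact steps, and for nondifferentiable $H$ the argument covers only the subgradients chosen in Remark~\ref{rem:nonsmooth}. Penalties that exceed $t^q$ or vary between pixels, extrapolated steps, and a number of stages that grows with $n$ are not covered. We have not determined the sharp dependence on $\varepsilon$, or the sharp exponent of $n$ when $A=I$.

\appendix
\section{Proof of the upper bounds}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{teo:upper}]
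\emph{The smoothing error.} We first show that
\begin{equation}\label{eq:derivative}
 t\,|qt^{q-1}-\varphi_\gamma'(t)|\le\gamma^{-q},\qquad t>0 .
\end{equation}
Since $\varphi_\gamma(t)=\gamma^{-q}\varphi_1(\gamma t)$, we may take $\gamma=1$. For $t\le1$, both $qt^q$ and $q^qt$ lie in $[0,1]$. For $t>1$, the left-hand side is
\[
 qt^q\Bigl[\Bigl(1-\frac{1-q}{t}\Bigr)^{q-1}-1\Bigr]\le qt^{q-1}(q^{q-1}-1)\le1,
\]
because the bracket is a convex function of $1/t\in[0,1]$ that vanishes at $0$.

In both cases of the theorem, $\beta n\gamma^{-q}\le\varepsilon J_0/2$. Hence $0\le J-J_\gamma\le\varepsilon J_0/2$, and by \eqref{eq:derivative},
\[
 |J'(u;d)-J_\gamma'(u;d)|\le\varepsilon J_0/2\qquad\text{for }d\in\mathcal D(u).
\]
Both methods decrease $J_\gamma$, so $J(u_k)\le(1+\varepsilon)J_0\le2J_0$.

\emph{The weights.} Either model has the form $M=F+\sum_i\omega_i\phi_i+\text{affine}$, and has the same value and directional derivatives at $u_k$ as $J_\gamma$. We claim that $\sum_i\omega_i\phi_i(u_k)\le2\Gamma J_0$. For IRL1, $\omega_i=\beta\varphi_\gamma'(\phi_i(u_k))$, and the claim follows from \eqref{eq:concave}. For the TV splitting, $\omega_i=\lambda\le\beta\gamma^{1-q}$. Since $\sum_i\phi_i\le(\sum_i\phi_i^q)^{1/q}$,
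\[
 \lambda\sum_i\phi_i(u_k)\le\beta\gamma^{1-q}\Bigl(\frac{2J_0}{\beta}\Bigr)^{1/q}
 =2J_0\Bigl(\frac{2J_0\gamma^q}{\beta}\Bigr)^{1/q-1}=2\Gamma J_0 .
\]

\emph{The decrease.} If $\sigma(u_k)>\varepsilon J_0$, some $d\in\mathcal D(u_k)$ has $J_\gamma'(u_k;d)<-\varepsilon J_0/2$. Flat pixels remain flat along $d$. At the other pixels we use that, for $x\neq0$ and $\|y\|\le\|x\|$,
\[
 \|x+\tau y\|\le\frac{\|x\|^2+\|x+\tau y\|^2}{2\|x\|}\le\|x\|+\tau\frac{\scalar{x}{y}}{\|x\|}+\frac{\tau^2}{2}\|x\| .
\]
Together with $\|Ad\|^2\le2J_0$ and $\Gamma\ge1$, this gives
\[
 M(u_k+\tau d)-M(u_k)<-\tfrac12\tau\varepsilon J_0+2\tau^2\Gamma J_0,\qquad0<\tau\le1 .
\]
The choice $\tau=\varepsilon/(8\Gamma)$ proves \eqref{eq:theta}. By \eqref{eq:fraction}, each such step lowers $J_\gamma$ by more than $(1-\rho)\varepsilon^2J_0/(32\Gamma)$. The total decrease is at most $J_\gamma(u_0)\le J_0$, which bounds the number of these steps.
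\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:instance}]
Put $\Sigma:=\sum_j\kappa_j^q$. By \eqref{eq:average}, $|\Sigma-1|\le1/\log T$. As $N\to\infty$ we have $\sum_j\kappa_j\le\kappa_{m+1}^{1-q}\Sigma\to0$. We choose $N_0$ so that, for $N\ge N_0$ and $p\in\Omega$, the copies of the pattern have values at most $1/2$ and a combined total variation of at most $\eta/3$. Then $U_\varsigma(p)\in B$ for $p\in V$ and $\varsigma\le1$.

From now on $N$ is fixed, and $O(\cdot)$ refers to $\varsigma\to0$, uniformly in $u\in S$. By \eqref{eq:F}, for $u\in S$ and $p=p(u)$,
\begin{equation}\label{eq:near}
 e(u)=O(\varsigma^2),\qquad u-U(p)=O(\varsigma).
\end{equation}

\emph{(i)} The two markers with $l=1$ contain the four values $\kappa(b\pm(p-z_1)_1)$ and $\kappa(b\pm(p-z_1)_2)$. The corresponding entries of $u$ are nonnegative, so $\|p-z_1\|_\infty\le b+O(\varsigma^2)$. Hence $p\in\Omega$ for small $\varsigma$.

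Let $\varphi$ be a surrogate or the power $t^q$. Then $|\varphi(t)-\varphi(t')|\le|t-t'|^q$. By \eqref{eq:near}, for $\varsigma$ small independently of $\varphi$, replacing $u$ by $U(p)$ changes $\sum_i\varphi(\phi_i)$ by at most $\eta$. At $U(p)$ the markers contribute a number in $[0,\eta]$. The copies contribute $\sum_\alpha\sum_j\varphi(\kappa_jt_\alpha(p))$, which is within $\eta$ of $a_\varphi R(p)$ by \eqref{eq:average} and \eqref{eq:T}. Finally, $a_\varphi R$ is within $\eta$ of $a_\varphi(C_0+W-Q)$. Adding $F=Q+P$ gives \eqref{eq:Jphi}, and the case $\varphi=t^q$ gives \eqref{eq:J}.

\emph{(ii)} Call $\kappa$ the amplitude of a marker and $\kappa_j$ the amplitude of a cell in the $j$-th copy. Since $V$ is compact, there are $0<c_2<C_2$, independent of $N$, with the following property. For $p\in V$, the active values and the seven magnitudes of a cell of $U(p)$ with amplitude $\kappa'$ lie in $[2c_2\kappa',C_2\kappa'/2]$. By \eqref{eq:near}, the corresponding quantities for $u\in S_V$ lie in $[c_2\kappa',C_2\kappa']$ when $\varsigma$ is small.

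Every other gradient involves only inactive pixels. Except at the last pixel, its magnitude at $U_\varsigma(p)$ is $\varsigma$ or $\sqrt2\,\varsigma$. Since $e(u)=O(\varsigma^2)$, its magnitude at $u$ lies in $[\varsigma/2,2\varsigma]$. So we can take $\Lambda:=\max\{4,C_2/c_2\}$. The claims about $i_l$ follow from \eqref{eq:near} and $\|p-z_l\|\ge2r_0$.

\emph{(iii)} Let $\xi\in\R^2$ with $\|\xi\|=r_1$, and put $d:=U(p+\xi)-U(p)$. This direction changes only active pixels. In a cell of amplitude $\kappa'$, its values and gradient magnitudes are at most $C_3r_1\kappa'$, with $C_3$ independent of $N$. Also $\|Ad\|^2=2\mu r_1^2$, while $J(u)\ge1$ by \eqref{eq:J} and \eqref{eq:C0}. The active values of $u$ are at most $3/4$ for small $\varsigma$. By the bounds in the proof of (ii), there is therefore an $r_1>0$, independent of $N$, for which $d\in\mathcal D(u)$.

The function $P$ is constant along $d$, and only the seven gradients of each cell change. These stay away from zero as $\varsigma\to0$. Hence the difference between $J'(u;d)$ and
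\[
 \scalar{\nabla Q(p)+\Sigma\nabla R(p)+\nabla R_{\rm M}(p)}{\xi}
\]
tends to zero, uniformly in $u\in S_V$ and $\xi$. The first vector is within $3\eta$ of $\nabla W(p)$, by Lemma~\ref{lem:universal}, \eqref{eq:T} and the choice of $\kappa$. Taking $\xi$ opposite to $\nabla W(p)$ proves the first bound.

For the second bound take $d:=-e(u)/2$. Then $u+d$ is the midpoint of $u$ and $U_\varsigma(p)$, so it lies in $B$. We have $\|Ad\|^2=P(u)/2\le J(u)$. Moreover $\phi_i(d)=O(\varsigma^2)$, while $\phi_i(u)\ge\varsigma/2$ at every pixel but the last. So $d\in\mathcal D(u)$ for small $\varsigma$, and $J'(u;d)=-P(u)+O(\varsigma^{1+q})$.

\emph{(iv)} The image $u^\dagger\in B$ has $F(u^\dagger)=0$ and total variation at most $2\eta/3+O(\varsigma)\le\eta$. Comparing $u_0$ with $u^\dagger$ gives $F(u_0)\le\eta$, so $u_0\in S$. By \eqref{eq:Q},
\[
 |P(u_0)+W(p(u_0))-1|\le F(u_0)+\eta\le2\eta,
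\]
and \eqref{eq:J} gives the bound on $J(u_0)$. A minimizer of $J$ over $B$ has $F\le J(u_0)\le\bar J$. It thus lies in $S$, and \eqref{eq:J} gives $J^*\ge C_0-4\eta$. By \eqref{eq:C0}, $U_\varsigma(p^*)\in S$, and \eqref{eq:J} at this point gives $J^*\le C_0+4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:denoising}]
\emph{A generic condition.} Put $R_q:=\sum_i\phi_i^q$ and $R_1:=\sum_i\phi_i$, and let pixel $1$ be the top left corner. For almost every $f\in\R^n$ only the last pixel is flat, and then $R_q$ and $R_1$ are smooth near $f$. Define
\[
 \Delta_q(f):=\det\bigl((\K f)_1,(\K\nabla R_q(f))_1\bigr),
\]
and define $\Delta_1$ in the same way from $R_1$. We claim that $\Delta_1\ne\Delta_q$ almost everywhere.

The value $f_1$ enters only the gradient at pixel $1$. Writing $(\K f)_1=\phi_1(f)(\cos\vartheta,\sin\vartheta)$, we find
\[
 (\K\nabla R_1(f))_1=(2\cos\vartheta+\sin\vartheta+b_1,\ \cos\vartheta+2\sin\vartheta+b_2),
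\]
with $b_1$ and $b_2$ independent of $f_1$. So $\Delta_1/\phi_1=\cos2\vartheta+b_2\cos\vartheta-b_1\sin\vartheta$, which vanishes for only finitely many directions. If the two neighbors of pixel $1$ have different values, distinct values of $f_1$ give distinct directions. By Fubini's theorem, $\Delta_1\ne0$ almost everywhere. Since $\Delta_1$ and $\Delta_q$ are positively homogeneous of degrees $1$ and $q$, they agree at no more than one point of almost every ray. This proves the claim.

\emph{The two solutions have different directions.} Fix such an $f$ in the interior of $B$. Choose a closed ball $\mathcal N\subset B$ around $f$ and $r>0$ such that $\phi_i\ge r$ on $\mathcal N$ for every pixel but the last. Let $u_0$ be the total variation solution and $u^*$ a minimizer of $J$ over $B$. We have $F(u_0)\le\beta R_1(f)$, so $J(u_0)=O(\beta)$. The point $u^*$ and all iterates satisfy $F\le J(u_0)$. For small $\beta$ they therefore lie in the interior of $\mathcal N$, whatever the value of $\gamma$. For small $\beta$ we also have $\nabla^2J\succeq\frac12I$ on $\mathcal N$. The optimality conditions give
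\[
 u_0=f-\beta\nabla R_1(f)+O(\beta^2),\qquad u^*=f-\beta\nabla R_q(f)+O(\beta^2),
\]
and hence
\[
 \det\bigl((\K u_0)_1,(\K u^*)_1\bigr)=\beta\bigl(\Delta_1(f)-\Delta_q(f)\bigr)+O(\beta^2)\ne0
\]
for small $\beta$. Fix such a $\beta$ and put $\nu(u):=(\K u)_1/\phi_1(u)$. Then $\omega:=\frac12\|\nu(u_0)-\nu(u^*)\|>0$.

\emph{The run is slow.} We have $\lambda=\beta q^q\gamma^{1-q}$ and $J_\gamma(u_0)\le J(u_0)$. For large $\gamma$, \eqref{eq:turn} gives $\|\nu(u_k)-\nu(u_0)\|^2\le4kJ(u_0)/(\lambda r)$. Thus $\|\nu(u_k)-\nu(u^*)\|\ge\omega$ for all $k\le\omega^2\lambda r/(4J(u_0))$. Since $\nu$ is Lipschitz on $\mathcal N$, these iterates satisfy $\|u_k-u^*\|\ge c'$ for some $c'>0$ independent of $\gamma$. Strong convexity gives $J(u_k)-J^*\ge c'^2/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de Klerk, M.~Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), \emph{J. Optim. Theory Appl.} 202 (2024), 475--496.
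\bibitem{AH} A.~A.~Ahmadi, G.~Hall, DC decomposition of nonconvex polynomials with algebraic techniques, \emph{Math. Program.} 169 (2018), 69--94.
\bibitem{BCY} W.~Bian, X.~Chen, Y.~Ye, Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization, \emph{Math. Program.} 149 (2015), 301--327.
\bibitem{CT} G.~Chen, M.~Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, \emph{SIAM J. Optim.} 3 (1993), 538--543.
\bibitem{FFS} O.~Faust, H.~Fawzi, J.~Saunderson, A Bregman divergence view on the difference-of-convex algorithm, in \emph{Proc. AISTATS}, 2023.
\bibitem{GT} S.~Gratton, Ph.~L.~Toint, Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof, arXiv:2601.15970 (2026).
\bibitem{HW} M.~Hinterm\"uller, T.~Wu, Nonconvex $\TV^q$-models in image restoration: analysis and a trust-region regularization-based superlinearly convergent solver, \emph{SIAM J. Imaging Sci.} 6 (2013), 1385--1415.
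\bibitem{LPLV} H.~A.~Le Thi, T.~Pham Dinh, H.~M.~Le, X.~T.~Vo, DC approximation approaches for sparse optimization, \emph{European J. Oper. Res.} 244 (2015), 26--46.
\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, S.~Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Networks} 6 (1993), 861--867.
\bibitem{LMDZ} Y.-F.~Liu, S.~Ma, Y.-H.~Dai, S.~Zhang, A smoothing SQP framework for a class of composite $L_q$ minimization over polyhedron, arXiv:1407.7205 (2014).
\bibitem{MRV} P.~Merino, D.~Riera, D.~Villac\'is, DC optimization for quasinormed total variation image reconstruction, arXiv:2611.36587 (2026).
\bibitem{Niu} Y.-S.~Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926 (2026).
\bibitem{Ochs} P.~Ochs, A.~Dosovitskiy, T.~Brox, T.~Pock, On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision, \emph{SIAM J. Imaging Sci.} 8 (2015), 331--372.
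\bibitem{PL} T.~Pham Dinh, H.~A.~Le Thi, Convex analysis approach to DC programming: theory, algorithms and applications, \emph{Acta Math. Vietnam.} 22 (1997), 289--355.
\bibitem{PhL} D.~N.~Phan, H.~A.~Le Thi, Group variable selection via $\ell_{p,0}$ regularization and application to optimal scoring, \emph{Neural Networks} 118 (2019), 220--234.
\bibitem{YK} Q.~Yao, J.~T.~Kwok, Efficient learning with a family of nonconvex regularizers by redistributing nonconvexity, arXiv:1606.03841 (2016).
\end{thebibliography}
\end{document}
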